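\documentclass[11pt]{article}
\usepackage[margin=27mm]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm}
\newtheorem{Thm}{Theorem}[section]
\newtheorem{Lem}[Thm]{Lemma}
\newtheorem{Cor}[Thm]{Corollary}
\newtheorem{Prop}[Thm]{Proposition}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\re}{Re}

\title{Computing eigenvectors for multiple and clustered eigenvalues\\ in a gap-independent number of arithmetic operations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The analysis of Ogita-Aishima's eigendecomposition refinement requires an initial error that is small compared with the gap between distinct eigenvalues. Similarly, the operation counts that guarantee accurate eigenvectors from fast eigensolvers grow without bound as this gap closes. We remove the dependence on the gap. In exact arithmetic with square roots, a deterministic algorithm finds the multiplicities of any real symmetric matrix of order $n$, and its ordered eigenvectors to forward error $\varepsilon$, in $O(n^{\omega}\log n+n\log^2n\log\log(1/\varepsilon))$ operations, where $\omega>2$ is an exponent of matrix multiplication. With higher-order roots and randomization, the same expected count gives all eigenspaces of an arbitrary complex matrix with probability at least $1-1/n$. These algorithms are not claimed to be numerically stable. For floating-point arithmetic, we give a randomized $O(n^3)$ reduction of the symmetric problem to one with separated eigenvalues, in which only the required precision depends on the gap.
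\end{abstract}

\section{Introduction}
Let $A$ be a real symmetric matrix of order $n\ge2$ whose distinct eigenvalues $\lambda_1<\cdots<\lambda_m$ have multiplicities $n_1,\ldots,n_m$. Its {\it gap} is $\eta=\min_{k\ne\ell}|\lambda_k-\lambda_\ell|$, with $\eta=\infty$ if $m=1$. We consider the problem of finding a matrix within distance $\varepsilon$ of an exact orthogonal eigenvector matrix of $A$. This is a requirement on the {\it forward} error. It is much stronger than a small residual, because a mixture of eigenvectors from one cluster has a small residual while being far from every eigenvector.

The refinement algorithm of Ogita and Aishima \cite{OA18} addresses this problem when an approximation is already at hand. It converges quadratically if the initial error is below a constant multiple of $\eta/(n\|A\|_2)$. Shiroma and Yamamoto \cite{SY20} explained its treatment of multiple eigenvalues by a contraction argument, whose constants again deteriorate as $\eta\to0$. They set clustered eigenvalues aside, and noted that it is hard to tell from computed data whether two columns belong to the same eigenvalue. Clusters and forward error are studied further in \cite{OA19,TO26}.

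The gap is also present in complexity bounds. Pan and Chen \cite{PC99} solve the eigenproblem, with eigenvalues accurate to $\delta$, in $O(n^3+n\log^2n\log\log(1/\delta))$ operations. Banks et al.\ \cite{BGKS23} and Shah \cite{Sh24} reach backward error $\delta$ in matrix multiplication time up to powers of $\log(n/\delta)$. For Hermitian matrices, Sobczyk \cite{So25} does so deterministically in $O(n^{\omega}\log n+n^2\operatorname{polylog}(n/\delta))$ exact operations. To deduce forward error $\varepsilon$, however, one takes $\delta$ of order $\varepsilon\eta/\|A\|_2$, and smaller still for a nonnormal matrix. The forward error results of \cite{SML24} likewise contain $\log(1/\eta)$. Thus none of these counts is bounded in terms of $n$ and $\varepsilon$. The strongly polynomial eigendecomposition of \cite{DTK23} is so bounded, but it approximates the quadratic form of a semidefinite matrix and not its eigenvectors. Real algebraic geometry can work with roots without isolating them \cite{CR88}, which suggests that some gap-independent polynomial count exists. We are not aware of one close to the cost of matrix multiplication.

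In this paper, we show that
\begin{equation}
O\bigl(n^{\omega}\log n+n\log^2n\,\log\log(1/\varepsilon)\bigr) \label{eq:cost}
\end{equation}
exact operations suffice. For symmetric matrices, the algorithm is deterministic, uses square roots, and also finds the multiplicities and the order of the eigenvalues (Theorem \ref{thm:sym}). It leads to a solution of the refinement problem of \cite{OA18,SY20} whenever the initial error is at most a fixed $\rho<1/\sqrt2$ (Corollary \ref{cor:refine}). For arbitrary complex matrices, including defective ones, a randomized version with higher-order roots succeeds with probability at least $1-1/n$ at expected cost (\ref{eq:cost}), with no dependence on any condition number (Theorem \ref{thm:general}). By contrast, no deterministic algorithm in our model can locate the eigenvalues to within the gap in a bounded number of operations, even for $n=6$ (Proposition \ref{prop:lower}).

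These results count exact operations, and assert neither numerical stability nor a bound on bit complexity. Section \ref{sec:float} gives a weaker counterpart for symmetric matrices in floating-point arithmetic, where the precision, but not the operation count, depends on $\eta$.

Throughout, an {\it eigenvector matrix} of a symmetric matrix is understood to be orthogonal, and $P_k$ is the orthogonal projector onto the eigenspace of $\lambda_k$. We write $\|\cdot\|_2$ and $\|\cdot\|_F$ for the spectral and Frobenius norms. Logarithms are to base 2, and $0<\varepsilon\le1/4$. We fix $\omega\in(2,3]$ such that matrices of order $n$ over commutative $\mathbb{Q}$-algebras can be multiplied in $O(n^{\omega})$ ring operations.

\section{Ogita-Aishima's algorithm and the eigenvalue gap}
\subsection{The refinement step}
Given an approximation $\tilde X$, one looks for a small $E$ such that $\tilde X(I+E)$ is an eigenvector matrix. Put $R=I-\tilde X^{\top}\tilde X$ and $S=\tilde X^{\top}A\tilde X$. Linearization gives the approximate eigenvalues $\tilde d_i=s_{ii}/(1-r_{ii})$ and the corrections
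\begin{equation}
\tilde e_{ii}=\frac{r_{ii}}2,\qquad
\tilde e_{ij}=\frac{s_{ij}+\tilde d_jr_{ij}}{\tilde d_j-\tilde d_i}\quad(i\ne j). \label{eq:OA}
\end{equation}

\subsection{The case of multiple and clustered eigenvalues}
\label{sec:multiple}
Suppose that some admissible $E$ satisfies $\|E\|_2<1/3$, and let $\mathcal I_k$ be the set of column indices of $\tilde X(I+E)$ associated with $\lambda_k$. The target of refinement is then a particular correction $F^*$, which has the same index sets, satisfies $\|F^*\|_2<1$, and has symmetric blocks $F^*_{\mathcal I_k\mathcal I_k}$ \cite{OA18,SY20}. Accordingly, $r_{ij}/2$ is used in place of the quotient in (\ref{eq:OA}) when $i$ and $j$ lie in the same set.

The sets $\mathcal I_k$ are unknown, and they are guessed by comparing $|\tilde d_j-\tilde d_i|$ with a threshold. Both this test and the division in (\ref{eq:OA}) are justified by showing that the errors in the $\tilde d_i$ are smaller than $\eta$.

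\subsection{The question and the model of computation}
We ask whether the sets $\mathcal I_k$ and accurate eigenvectors can be found at a cost that depends only on $n$ and $\varepsilon$. Our algorithms start from the input and rational constants. They apply the four arithmetic operations, comparisons, and $k$th roots of positive numbers, exactly and at unit cost. Complex numbers are pairs of real numbers. Only $k=2$ is used for symmetric matrices, and $k\le n^2$ in general. A randomized algorithm may also draw Gaussian numbers.

In this model, the route through approximate eigenvalues is closed.

\begin{Prop}
\label{prop:lower}
No deterministic algorithm with a bounded number of operations returns a number within $\eta$ of $\lambda_1$ for every real symmetric matrix of order $6$ with $m\ge2$.
\end{Prop}
\begin{proof}
Let $\mathbb F$ be the smallest subfield of $\mathbb R$ closed under all roots of positive elements, and put
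\[
M=\begin{pmatrix}0&1&0\\1&0&1\\0&1&1\end{pmatrix},\qquad A_t=\diag(M,\,M+tI).
\]
The characteristic polynomial $z^3-z^2-2z+1$ of $M$ is irreducible over $\mathbb Q$ and has three real roots. By the casus irreducibilis \cite[\S8.6]{Cox}, its smallest root $\alpha$ is not in $\mathbb F$. For small $t>0$, the matrix $A_t$ has $\lambda_1=\alpha$ and $\eta=t$.

The convergent Puiseux series in $t$ with coefficients in $\mathbb F$ form a field. Each of them has a constant sign for small $t>0$, and the binomial series shows that roots of positive ones stay in the field. By induction on the number of steps, an algorithm of bounded cost therefore takes the same branches for all sufficiently small $t>0$, and its output $y(t)$ is such a series. If $|y(t)-\alpha|\le t$, the constant coefficient of $y$ is $\alpha$, a contradiction.
\end{proof}

We shall use the following standard bounds. The roots of unity of order $2^j$ needed for the FFT can be generated by square roots.
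\begin{itemize}
\item[(a)] For polynomials of degree $O(N)$, multiplication and division with remainder cost $O(N\log N)$. So do computing the first $N$ power sums of the roots, and recovering a monic polynomial of degree $N$ from them. Each of the following costs $O(N\log^2N)$: a greatest common divisor, a modular inverse, a product of $N$ linear factors, evaluation at $N$ points, and reduction modulo polynomials of total degree $N$ \cite{GG13,BFSS06}.
\item[(b)] Inversion and Cholesky factorization cost $O(n^{\omega})$. Hence the QR factorization of an $n\times r$ matrix of rank $r$ costs $O(nr^{\omega-1})$.
\item[(c)] In $O(n^{\omega}\log n)$ operations, one can find deterministically the characteristic polynomial of $A$ and a nonsingular $U$ such that $U^{-1}AU$ is block upper triangular with companion diagonal blocks, and hence upper Hessenberg \cite{KG85}.
\item[(d)] A Las Vegas algorithm finds the Frobenius normal form of a complex matrix, together with a transformation matrix, in $O(n^{\omega}\log n)$ expected operations \cite{Gi95}.
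\end{itemize}

\section{Gap-independent computation of eigenvectors}
\subsection{The idea}
If $b$ is a polynomial with $b(\lambda_k)\approx k$, then $b(A)$ has exactly the same eigenspaces as $A$, and its gap is close to one. The task is to find $b$ without knowing the $\lambda_k$. We start from the identity
\[
k=1+\sum_{\ell\ne k}H(\lambda_k-\lambda_\ell),
\]
where $H(w)=1$ for $\re w>0$ and $H(w)=0$ for $\re w<0$. To approximate $H$ at the differences $\lambda_k-\lambda_\ell$, it is enough to know their orders of magnitude. These can be read from the coefficients of Lagrange's polynomial of differences, however small they are. The sum over $\ell$ is a symmetric function of the eigenvalues, and so it can be formed exactly.

The ingredients are classical. We use the Newton polygon estimate for the moduli of roots \cite{Os40}, a rational function of the type introduced by Newman \cite{Ne64}, and the fast computation of composed sums \cite{BFSS06}. Approximate idempotents modulo a polynomial, which appear in Lemma \ref{lem:idem}, have been used for root finding by Cardinal \cite{Ca96}.

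\subsection{Construction of a ranking polynomial}
We begin with the Newton polygon estimate in the form we need.

\begin{Lem}
\label{lem:radii}
Let $D(w)=\sum_{j=0}^Nc_jw^j$ with $c_0c_N\ne0$. In $O(N)$ operations, one can find a set $\mathcal T$ of at most $N$ positive numbers such that every root $w$ of $D$ satisfies $\tau/3\le|w|\le3\tau$ for some $\tau\in\mathcal T$. For even polynomials with only real roots, square roots suffice.
\end{Lem}
\begin{proof}
Take the upper convex hull of the points $(j,\log|c_j|)$ with $c_j\ne0$. To an edge from $i$ to $j>i$, attach $\tau=|c_i/c_j|^{1/(j-i)}$, and let $\mathcal T$ be the set of these numbers. The slope of the edge is $-\log\tau$. Hence the $\tau$ increase from left to right, and the usual linear scan finds the hull by comparing numbers of this form.

Suppose that $w\ne0$ and that $|w|$ differs from every $\tau\in\mathcal T$ by a factor greater than 3. Let $j$ be the vertex that has the edges with $\tau<|w|$ on its left and the others on its right. Concavity gives $|c_iw^i|\le3^{-|i-j|}|c_jw^j|$ for all $i$. Since the finite sum $\sum_{i\ne j}3^{-|i-j|}$ is less than one, $D(w)\ne0$.

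If $D$ is even with only real roots, Newton's inequalities for $D$ as a polynomial in $w^2$ show that $|c_0|,|c_2|,\ldots,|c_N|$ is strictly log-concave. Thus $\mathcal T$ consists of the numbers $|c_{2j}/c_{2j+2}|^{1/2}$.
\end{proof}

\begin{Lem}
\label{lem:step}
Let $0<\gamma,\theta\le1$, and let $D$ be a polynomial of degree $N\ge2$ whose roots satisfy $|\re w|\ge\gamma|w|>0$. In $O(N\log N\log(N/(\gamma\theta)))$ operations, one can find a polynomial $h$ of degree less than $N$ such that $|h(w)-H(w)|\le\theta$ at every root of $D$.
\end{Lem}
\begin{proof}
Take $\mathcal T$ from Lemma \ref{lem:radii}, let $L$ be the least power of two with $L\ge6/(\gamma\theta)$, and define
\[
g(w)=\prod_{\tau\in\mathcal T}(\tau+w),\qquad
\tilde H(w)=\frac{g(w)^L}{g(w)^L+g(-w)^L}.
\]
Let $\re w>0$, with $w$ or $-w$ a root of $D$. Every factor of $\varphi=g(-w)/g(w)$ has modulus less than one. For a $\tau$ within a factor 3 of $|w|$, we have more precisely
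\[
\left|\frac{\tau-w}{\tau+w}\right|^2=1-\frac{4\tau\re w}{|\tau+w|^2}
\le1-\frac{4\gamma\tau|w|}{(\tau+|w|)^2}\le1-\frac{3\gamma}4.
\]
Hence $|\varphi|^L\le e^{-3\gamma L/8}\le e^{-2/\theta}\le\theta/2$. It follows that $\tilde H(w)=1/(1+\varphi^L)$ is within $\theta$ of one, and that $\tilde H(-w)=1-\tilde H(w)$ is within $\theta$ of zero.

In particular, the denominator of $\tilde H$ vanishes at no root of $D$, and so it is invertible modulo $D$. Let $h=\tilde H\bmod D$, which agrees with $\tilde H$ at the roots. To obtain it, we form $g$ and then perform $O(\log L)$ multiplications and one inversion modulo $D$.
\end{proof}

In the next two lemmas, $\chi$ is a monic polynomial of degree $d$ with distinct roots $\mu_1,\ldots,\mu_d$ such that
\begin{equation}
|\re(\mu_k-\mu_\ell)|\ge\gamma|\mu_k-\mu_\ell|\qquad(k\ne\ell) \label{eq:sector}
\end{equation}
for a known $\gamma\in(0,1]$. The roots are numbered by increasing real part, and $s_j=\sum_k\mu_k^j$. Condition (\ref{eq:sector}) restricts only the directions of the differences. When the roots are real, it holds with $\gamma=1$, the polynomials constructed below are real, and only square roots are taken.

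\begin{Lem}
\label{lem:rank}
In $O(d^2\log^2(2d/\gamma))$ operations, one can find a polynomial $b$ of degree less than $d$ such that $|b(\mu_k)-k|\le1/(8d)$ for $k=1,\ldots,d$.
\end{Lem}
\begin{proof}
For $d=1$, take $b=1$. Otherwise, let $N=d(d-1)$ and $D(w)=\prod_{k\ne\ell}(w-\mu_k+\mu_\ell)$. With $\Sigma(x)=\sum_js_jx^j/j!$, we have
\[
\sum_{k\ne\ell}e^{(\mu_k-\mu_\ell)x}=\Sigma(x)\Sigma(-x)-d.
\]
Thus one product of truncated series gives the power sums of the roots of $D$, and (a) gives $D$ in $O(N\log N)$ operations. Note that $D$ is even. Apply Lemma \ref{lem:step} with $\theta=1/(8d^2)$ to obtain $h=\sum_jh_jw^j$, and set
\[
b(z)=\Bigl(1-h(0)+\sum_{\ell=1}^dh(z-\mu_\ell)\Bigr)\bmod\chi(z).
\]
Then $b(\mu_k)=1+\sum_{\ell\ne k}h(\mu_k-\mu_\ell)$, which is within $(d-1)\theta$ of $k$. By Taylor's formula,
\[
\sum_{\ell}h(z-\mu_\ell)=\sum_i\frac{z^i}{i!}\sum_j(i+j)!\,h_{i+j}\,\frac{(-1)^js_j}{j!}.
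\]
The inner sums form a single convolution of length $O(N)$. Hence $b$ is obtained from $h$ in $O(N\log N)$ operations.
\end{proof}

Although the $\mu_k$ may be inseparable in the sense of Proposition \ref{prop:lower}, the numbers $b(\mu_k)$ are easy to approximate. This yields polynomials that single out each root.

\begin{Lem}
\label{lem:idem}
Let $0<\sigma\le1/4$. One can find polynomials $e_1,\ldots,e_d$ of degree less than $d$ such that $|e_k(\mu_\ell)-\delta_{k\ell}|\le\sigma$ for all $k,\ell$ in
\[
O\bigl(d^{\omega}+d^2\log^2(2d/\gamma)+d\log^2(2d)\log\log(1/\sigma)\bigr)
\]
operations.
\end{Lem}
\begin{proof}
We may assume $d\ge2$. Take $b$ from Lemma \ref{lem:rank}, put $\beta_k=b(\mu_k)$, and compute $b^i\bmod\chi$ for $0\le i\le d$. Since $\sum_kf(\mu_k)=\sum_jf_js_j$ for $f=\sum_jf_jz^j$, these remainders give the power sums of the $\beta_k$, and hence $\psi(y)=\prod_k(y-\beta_k)$.

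Apply Newton's method to $\psi$ from each of the starting points $k=1,\ldots,d$. Suppose that the current error $\nu=y-\beta_k$ satisfies $|\nu|\le1/(8d)$, as it does initially. Then $|y-\beta_\ell|\ge1/2$ for $\ell\ne k$, so that $\Gamma=\sum_{\ell\ne k}(y-\beta_\ell)^{-1}$ has modulus at most $2d$. The next error satisfies
\[
\left|\frac{\nu^2\Gamma}{1+\nu\Gamma}\right|\le4d|\nu|^2.
\]
After $t$ steps, therefore, $4d|\nu|\le2^{-2^t}$. Thus $O(\log d+\log\log(1/\sigma))$ steps give points $y_k$ with $|y_k-\beta_k|\le\sigma(2d)^{-d}$. One step for all $k$ costs $O(d\log^2d)$ by multipoint evaluation.

Let $\Lambda_k(y)=\prod_{j\ne k}(y-y_j)/(y_k-y_j)$. On the segment from $y_\ell$ to $\beta_\ell$, each factor has modulus at most $2d$ and derivative of modulus at most 2. Hence $|\Lambda_k'|\le(2d)^d$ there, and $|\Lambda_k(\beta_\ell)-\delta_{k\ell}|\le\sigma$. We take $e_k=\Lambda_k(b)\bmod\chi$. The coefficients of all the $\Lambda_k$ cost $O(d^2)$ operations. One matrix product with the coefficients of the $b^i\bmod\chi$ then gives all the $e_k$.
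\end{proof}

\subsection{The case of symmetric matrices}
We can now prove the first main theorem.

\begin{Thm}
\label{thm:sym}
There is a deterministic algorithm, using exact arithmetic, comparisons and square roots, with the following property. For every real symmetric $A$, it finds $m$ and $n_1,\ldots,n_m$ exactly, and a matrix $\hat X$ such that $\|\hat X-X\|_F\le\varepsilon$ for some orthogonal $X$ with
\[
X^{\top}AX=\diag(\lambda_1I_{n_1},\ldots,\lambda_mI_{n_m}),\qquad\lambda_1<\cdots<\lambda_m.
\]
The number of operations is bounded by {\rm(\ref{eq:cost})}, uniformly in $A$.
\end{Thm}
\begin{proof}
We may assume $\varepsilon\le1/(16n)$, as this does not affect (\ref{eq:cost}). Take $U$ from (c) and its QR factorization $U=QR_U$. Then $Q^{\top}AQ=R_U(U^{-1}AU)R_U^{-1}$ is Hessenberg and symmetric, and hence tridiagonal. Split it into unreduced diagonal blocks.

Let $T$ be one block, of order $d$. Its characteristic polynomial $\chi$ has simple real roots $\mu_k$, with unit eigenvectors $\bm v_k$. Let $\bm u_1,\ldots,\bm u_d$ be the coordinate vectors. The matrix $K=(\bm u_1,T\bm u_1,\ldots,T^{d-1}\bm u_1)$ is triangular and nonsingular, and both $\chi$ and $K$ cost $O(d^2)$ operations. Writing $[f]$ for the coefficient vector of $f\bmod\chi$, we have $f(T)\bm u_1=K[f]$. Define $p_i$ by $[p_i]=K^{-1}\bm u_i$, so that $\bm u_i=p_i(T)\bm u_1$. Then, for every real polynomial $f$,
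\begin{equation}
f(T)\bm u_i=K[fp_i],\qquad
\bm u_i^{\top}f(T)\bm u_i=(K[f])^{\top}K[p_i^2]. \label{eq:columns}
\end{equation}

Apply Lemma \ref{lem:idem} to $\chi$ with $\sigma=\varepsilon/(3n)$. Then $\|e_k(T)-\bm v_k\bm v_k^{\top}\|_2\le\sigma$. By the second identity in (\ref{eq:columns}), three matrix products give the diagonals of all the $e_k(T)$. For each $k$, choose the index $i$ of a largest diagonal entry. Since $\bm v_k$ is a unit vector,
\[
(\bm u_i^{\top}\bm v_k)^2\ge\frac1d-2\sigma\ge\frac1{2n}.
\]
By the first identity, one further matrix product gives the $d$ chosen columns $e_k(T)\bm u_i$. Each is within $\sigma$ of $(\bm u_i^{\top}\bm v_k)\bm v_k$. Let $\hat{\bm v}_k$ be its normalization. For a suitable sign of $\bm v_k$,
\begin{equation}
\|\hat{\bm v}_k-\bm v_k\|_2\le2\sigma\sqrt{2n}\le\varepsilon/\sqrt n. \label{eq:vecerr}
\end{equation}

It remains to identify and order the eigenvalues across different blocks. The squarefree part of the characteristic polynomial of $A$ is $\prod_{j=1}^m(z-\lambda_j)$. Applying Lemma \ref{lem:rank} to it gives $b$ with $|b(\lambda_j)-j|\le1/8$. For each block, form $b(T)$ by (\ref{eq:columns}), and multiply it by the matrix of the $\hat{\bm v}_k$. If $\mu_k=\lambda_j$, then
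\[
|\hat{\bm v}_k^{\top}b(T)\hat{\bm v}_k-j|\le2(n+1)\varepsilon+\frac18<\frac12.
\]
Thus $j$ is found by comparisons. Counting these labels gives the multiplicities. Padding the vectors with zeros, sorting them by label and multiplying by $Q$ gives $\hat X$, and (\ref{eq:vecerr}) gives the error bound.

Apart from Lemma \ref{lem:idem}, a block needs $O(1)$ matrix operations of order $d$ and $O(d)$ multiplications modulo $\chi$. The orders of the blocks add up to $n$, and $n^2\log^2n=O(n^{\omega})$. Hence the total is (\ref{eq:cost}).
\end{proof}

Because the columns are ordered, the theorem also gives the invariant subspace of the $k$ largest eigenvalues whenever that subspace is unique. It gives the sign function of a nonsingular symmetric matrix as well, since Descartes' rule supplies the number of positive eigenvalues. We now return to the problem of subsection \ref{sec:multiple}.

\begin{Cor}
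\label{cor:refine}
Fix $\rho<1/\sqrt2$, and suppose that $\tilde X(I+E)$ is an eigenvector matrix of $A$ for some $E$ with $\|E\|_2\le\rho$. Then the sets $\mathcal I_k$ do not depend on the choice of such an $E$. There is exactly one correction $F^*$ with these index sets for which all the blocks $I+F^*_{\mathcal I_k\mathcal I_k}$ are symmetric positive definite. From $A$ and $\tilde X$, one can find the $\mathcal I_k$ exactly, and $F^*$ to within $\varepsilon$ in the spectral norm, in $O(n^{\omega}(\log n+\log\log(1/\varepsilon)))$ exact operations. The constant depends on $\rho$, but not on $A$ or $\tilde X$.
\end{Cor}
\begin{proof}
Let $X=\tilde X(I+E)$ and $Z=\tilde X^{-\top}=X(I+E)^{\top}$, so that $\|Z-X\|_2\le\rho$. The sine of the angle between corresponding columns $\bm z_i$ and $\bm x_i$ is at most $\rho$. Hence $\|P_k\bm z_i\|_2^2/\|\bm z_i\|_2^2$ is at least $1-\rho^2>1/2$ if $i\in\mathcal I_k$, and at most $\rho^2$ otherwise. This characterizes $\mathcal I_k$ without reference to $E$.

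Apply Theorem \ref{thm:sym} with a tolerance $\varepsilon'\le\min\{(1-2\rho^2)/8,\,1/200\}$. It returns approximations $\hat Y_k$ to orthonormal bases $Y_k$ of the eigenspaces. The quotients above are then known to within $3\varepsilon'<1/2-\rho^2$, which determines the $\mathcal I_k$.

Let $Z_k$ consist of the columns of $Z$ indexed by $\mathcal I_k$. The matrix $C_k=Y_k^{\top}Z_k$ is within $\rho$ of an orthogonal matrix. An eigenvector matrix with the given index sets consists of blocks $Y_kU_k$ with $U_k$ orthogonal, and its correction $F$ satisfies $I+F_{\mathcal I_k\mathcal I_k}=C_k^{\top}U_k$. This block is symmetric positive definite exactly when $U_k$ is the orthogonal polar factor of $C_k$. Existence and uniqueness follow.

Finally, $\hat C_k=\hat Y_k^{\top}Z_k$ is within $2\varepsilon'$ of $C_k$, and its singular values lie in $[0.28,1.72]\subset(0,\sqrt3)$. The two polar factors differ by at most $2\|\hat C_k-C_k\|_2/(\sigma_{\min}(C_k)+\sigma_{\min}(\hat C_k))=O(\varepsilon')$ \cite{Li95}. The Newton-Schulz iteration $C\leftarrow C(3I-C^{\top}C)/2$ approximates the polar factor of $\hat C_k$ to within $\varepsilon'$ in $O(\log\log(1/\varepsilon'))$ steps. Multiplying the results by the $\hat Y_k$, and then by $Z^{\top}$, gives $I+F^*$ with error $O(\varepsilon')$. It suffices to take for $\varepsilon'$ a small constant multiple of $\varepsilon$.
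\end{proof}

When $\|E\|_2<1/3$, this $F^*$ is the matrix of subsection \ref{sec:multiple}, because $\|F^*\|_2<1$ makes the symmetric blocks of $I+F^*$ positive definite. The number $1/\sqrt2$ cannot be increased. For $A=\diag(1,2)$ and $\tilde X=\bigl(\begin{smallmatrix}1&-1\\1&1\end{smallmatrix}\bigr)$, both the identity and the rotation by $\pi/2$ are reached with $\|E\|_2=1/\sqrt2$, and their index sets differ.

\subsection{The case of arbitrary complex matrices}
For a nonnormal matrix, the spectral projectors can have arbitrarily large norms, and $e_k(A)$ need not be close to a projector. We therefore proceed differently. We write bases of the eigenspaces as polynomials in the eigenvalue, normalize them exactly, and only then evaluate them by means of the $e_k$. In the following theorem, $q=1$ gives the eigenspaces and $q=n$ gives the generalized eigenspaces.

\begin{Thm}
\label{thm:general}
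There is a randomized algorithm, using exact arithmetic, comparisons and roots of order at most $n^2$, with the following property. Given any $A\in\mathbb C^{n\times n}$ and $1\le q\le n$, it returns, with probability at least $1-1/n$, a pair $(\hat\lambda,\hat U)$ for every distinct eigenvalue $\lambda$ such that
\[
|\hat\lambda-\lambda|\le\varepsilon\|A\|_2,\qquad\|\hat U-U\|_2\le\varepsilon,
\]
where the columns of $U$ are an orthonormal basis of $\ker(A-\lambda I)^q$. The expected number of operations is bounded by {\rm(\ref{eq:cost})}, uniformly in $A$.
\end{Thm}
\begin{proof}
A division by zero is treated as a failure. First multiply $A$ by a uniformly random complex number of modulus one, which is divided out of the eigenvalues at the end. Each pair of distinct eigenvalues then violates (\ref{eq:sector}) with probability $(2/\pi)\arcsin\gamma\le\gamma$. We take $\gamma=n^{-3}$, so that (\ref{eq:sector}) holds for all pairs except with probability at most $1/(2n)$.

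{\it Exact bases.} By (d), we find the invariant factors $f_j$ and vectors $\bm a_j$ with $f_j(A)\bm a_j=0$, together with the basis of $\mathbb C^n$ formed by the $A^i\bm a_j$ with $0\le i<\deg f_j$. Define the vector polynomial
\[
\bm v_j(z)=\left.\frac{f_j(x)-f_j(z)}{x-z}\right|_{x=A}\bm a_j.
\]
Let $\kappa_j(\lambda)$ be the minimum of $q$ and the multiplicity of $\lambda$ in $f_j$. For $0\le t<\kappa_j(\lambda)$, the $t$th derivative of the quotient with respect to $z$, at $z=\lambda$, is $t!\,f_j(x)/(x-\lambda)^{t+1}$. These polynomials form a basis of the kernel of multiplication by $(x-\lambda)^q$ on $\mathbb C[x]/(f_j)$. Hence the vectors $\bm v_j^{(t)}(\lambda)$ with $t<\kappa_j(\lambda)$ form a basis of $\ker(A-\lambda I)^q$.

Split the squarefree part of the characteristic polynomial into coprime factors, so that every $\kappa_j$ is constant on the roots of each factor. To do this, refine the factorization successively by the polynomials $\gcd(f_j,f_j',\ldots,f_j^{(t)})$ with $t<\min\{q,\deg f_j\}$. There are at most $n$ of them, and the cost is $O(n^2\log^2n)$ by (a).

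For a factor $\chi$ of degree $d$, put $r=\sum_j\kappa_j$. Let $V(z)$ be the $n\times r$ matrix with columns $\bm v_j^{(t)}\bmod\chi$, where $t<\kappa_j$. Summing over all factors, we have
\begin{equation}
\sum rd\le n. \label{eq:rd}
\end{equation}
The coefficients of $\bm v_j$ are obtained from the $A^i\bm a_j$ by a Hankel matrix. Their passage to all the required derivatives and remainders is a linear map into a space of dimension at most $\deg f_j$. Its matrix can be written down in $O((\deg f_j)^2)$ operations from the remainders of the powers of $z$. Thus two matrix products of order at most $n$ give the matrices $V$ for all factors.

{\it Normalization.} For each factor, draw an $r\times n$ matrix $G$ of independent standard complex Gaussian entries, and compute
\[
Y=V(GV)^{-1}\quad\text{over }\mathbb C[z]/(\chi).
\]
Almost surely, the leading principal minors of $GV$ vanish at no root of $\chi$. Recursive block inversion therefore needs no pivoting. The cost is $O(nr^{\omega-1})$ operations modulo $\chi$, and hence $O(n(rd)^{\omega-1})$ operations on numbers, because $\omega>2$.

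If $\lambda$ is a root of $\chi$ and $W$ is an orthonormal basis of $\ker(A-\lambda I)^q$, then $Y(\lambda)=W(GW)^{-1}$. Here $GW$ is an $r\times r$ standard complex Gaussian matrix, however ill-conditioned $V(\lambda)$ is. The norm of each row of its inverse is distributed as $1/|\zeta|$, where $\zeta$ is standard complex Gaussian and $\Pr(|\zeta|<a)\le a^2$. Therefore $\Pr(\|(GW)^{-1}\|_F>a)\le r^2/a^2$. By Markov's inequality, the same bound holds for $\|GW\|_F$. Take $a=2n^2$ and sum over the eigenvalues, using (\ref{eq:rd}). Except with probability at most $1/(2n^2)$, all singular values of all the $Y(\lambda)$ lie in
\begin{equation}
\bigl[1/(2n^2),\,2n^2\bigr]. \label{eq:sv}
\end{equation}
The total probability of failure is at most $1/n$.

{\it Evaluation.} Apply Lemma \ref{lem:idem} to each $\chi$ with $\sigma=\varepsilon/(16n^5)$, and set
\[
\hat\lambda_k=\sum_\ell e_k(\mu_\ell)\mu_\ell,\qquad
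\hat Y_k=\sum_\ell e_k(\mu_\ell)Y(\mu_\ell).
\]
These sums can be computed exactly, since $\sum_\ell e(\mu_\ell)f(\mu_\ell)=[e]^{\top}(s_{i+j})_{i,j=0}^{d-1}[f]$ for any polynomials $e$ and $f$. For all $k$ and all $nr$ entries of $Y$, the matrix products cost $O(nrd^{\omega-1})$. We have $|\hat\lambda_k-\mu_k|\le n\sigma\|A\|_2$, and (\ref{eq:sv}) gives $\|\hat Y_k-Y(\mu_k)\|_2\le2n^3\sigma$.

Compute the QR factorization $\hat Y_k=\hat U\hat R$. By (\ref{eq:sv}), $\|\hat R^{-1}\|_2\le4n^2$, and hence
\[
\|\hat U-Y(\mu_k)\hat R^{-1}\|_2\le8n^5\sigma=\varepsilon/2.
\]
The matrix $Y(\mu_k)\hat R^{-1}$ spans the exact kernel, and its singular values are within $\varepsilon/2$ of one. Its orthonormal polar factor $U$ thus satisfies $\|\hat U-U\|_2\le\varepsilon$.

Apart from Lemma \ref{lem:idem}, normalization and evaluation cost $O(n(rd)^{\omega-1})$ for each factor. By (\ref{eq:rd}), this adds up to $O(n^{\omega})$. The calls to Lemma \ref{lem:idem} and to (d) are covered by (\ref{eq:cost}).
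\end{proof}

\section{Separation of the eigenvalues in floating-point arithmetic}
\label{sec:float}
With rounding errors, the precision must depend on the gap, since a perturbation of size $\eta$ can change the eigenvectors completely. The number of operations, however, can still be independent of it. Instead of $b(A)$, we use a random symmetric matrix commuting with $A$, in the spirit of the block diagonalization method of Maehara and Murota \cite{MM11}. Such a matrix is obtained from one sparse linear system, which is solved by a direct method.

We assume the standard model with unit roundoff $\mathsf u$ and no overflow or underflow. The entries of $A$ are floating-point numbers, and Gaussian samples are rounded to working precision.

\begin{Thm}
\label{thm:float}
There are an absolute constant $c$ and a randomized algorithm using $O(n^3)$ floating-point operations, independently of $\mathsf u$ and $A$, with the following property. Let $A$ be real symmetric with $\|A\|_2\le1$, and suppose that $\mathsf u\le\varepsilon^2\min\{\eta,1\}^4n^{-c}$. Then, with probability at least $1-1/n$, the output $\hat B$ satisfies $\|\hat B-B\|_F\le\varepsilon$ for a symmetric matrix $B$ such that
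\begin{itemize}
\item[(i)] $AB=BA$ and $\|B\|_2\le n^3$,
\item[(ii)] the $n$ eigenvalues of $B$ are at mutual distance at least $n^{-9}$.
\end{itemize}
\end{Thm}
\begin{proof}
We write $\lesssim$ for an inequality up to a factor $n^{O(1)}$. Choose $\xi>0$ so that $\xi^2$ is a floating-point number within a factor 2 of $\sqrt{\mathsf u}$. For a symmetric $M$, define the operators
\[
\mathcal L_M(Y)=MY-YM,\qquad\Phi_M=\xi^2(\xi^2+\mathcal L_M^2)^{-1}.
\]
They are symmetric with respect to the Frobenius inner product. The algorithm has three steps.
\begin{enumerate}
\item Reduce $A$ to a tridiagonal matrix $T$ by Householder transformations, accumulating $\hat Q$.
\item Draw a symmetric matrix $N$ with independent centered Gaussian entries on and above the diagonal, of variances 2 and 1, respectively. Solve $(\xi^2+\mathcal L_T^2)Y=\xi^2N$ by Cholesky factorization.
\item Return the symmetric part $\hat B$ of $\hat QY\hat Q^{\top}$.
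\end{enumerate}
The system in step 2 couples $y_{ij}$ with $y_{i'j'}$ only if $|i-i'|+|j-j'|\le2$. After the unknowns are grouped into $2\times2$ cells, it has the pattern of a regular nine-point mesh of side $\lceil n/2\rceil$. With the nested dissection ordering, it is solved in $O(n^3)$ operations \cite{Ge73}.

We use the standard error bounds for Householder transformations and Cholesky factorization \cite[Chapters 10 and 19]{Hi02}. They give $T=Q^{\top}A'Q$, where $Q$ is orthogonal, $\|A'-A\|_2\lesssim\mathsf u$ and $\|\hat Q-Q\|_2\lesssim\mathsf u$. The system has condition number $O(\xi^{-2})$. For large $c$, the factorization therefore runs to completion, and $Y$ is computed with relative error $\lesssim\sqrt{\mathsf u}$. Putting $N'=QNQ^{\top}$, we obtain
\[
\|\hat B-\Phi_{A'}(N')\|_F\lesssim\sqrt{\mathsf u}\,\|N\|_F.
\]
Since $\Phi_M$ is the real part of $\mathrm i\xi(\mathrm i\xi+\mathcal L_M)^{-1}$, the resolvent identity bounds the operator norm of $\Phi_{A'}-\Phi_A$ by $2\|A'-A\|_2/\xi\lesssim\sqrt{\mathsf u}$. Moreover,
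\[
\Phi_A(N')=\sum_{k,\ell}\frac{\xi^2}{\xi^2+(\lambda_k-\lambda_\ell)^2}\,P_kN'P_\ell.
\]
This differs from $B=\sum_kP_kN'P_k$ by at most $(\xi/\eta)^2\|N\|_F$ in the Frobenius norm. By Markov's inequality, $\|N\|_F\le n^3$ except with probability at most $2n^{-4}$. In that case (i) holds, and $\|\hat B-B\|_F\lesssim\sqrt{\mathsf u}/\min\{\eta,1\}^2$. For large $c$, this error is at most $\varepsilon$.

For (ii), note that $Q$ does not depend on $N$, whose distribution is orthogonally invariant. In an eigenbasis of $A$, the diagonal entries of $B$ are therefore independent Gaussians of variance 2, independent also of the other entries. We use Minami's estimate \cite{Mi96,BHS07}: a fixed symmetric matrix of order $n$, plus a diagonal of independent identically distributed entries with density at most $\varrho$, has two or more eigenvalues in an interval $J$ with probability at most $(\pi\varrho n|J|)^2/2$.

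Condition on the off-diagonal entries, and take $\varrho=1/(2\sqrt\pi)$ and $|J|=2n^{-9}$. The probability is then at most $2n^{-16}$. There is a family of at most $2n^{12}$ such intervals with the property that any two points of $[-n^3,n^3]$ at distance less than $n^{-9}$ lie in a common member. Hence the total probability of failure is at most $2n^{-4}+4n^{-4}\le1/n$.
\end{proof}

Since $B$ commutes with $A$ and has simple eigenvalues, every eigenvector matrix of $B$ is an eigenvector matrix of $A$. By (i), (ii) and the Davis-Kahan theorem, a backward stable eigensolver applied to $\hat B$ with $O(\log(n/\varepsilon))$ bits returns one with forward error $n^{O(1)}\varepsilon$. Unlike Theorem \ref{thm:sym}, this does not determine the multiplicities or the order within a cluster. It does confine the gap-dependent precision to one direct computation. The matrix that remains has neither multiple nor tightly clustered eigenvalues, which is the setting of the basic formula (\ref{eq:OA}).

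\end{document}
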